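# Bandit Learning in Many-to-one Matching Markets with Team Preferences: The Role of Uniqueness Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bandit algorithms for many-to-one matching markets assume that arms treat agents as substitutes. We study arms that rank *teams* of agents arbitrarily, subject only to filling their quotas. Suppose that the market satisfies uniqueness consistency and that agents observe one public bit per round. We give a decentralized algorithm with regret $O(\max\{N,K\}\log(NKT)/\Delta^2+K\cdot K!)$, where $N$ is the number of agents, $K$ the number of arms, $T$ the horizon and $\Delta$ the reward gap. A factorial term is necessary, even for a central platform and even when team values involve only pairwise interactions.

Uniqueness alone is much weaker: with four arms, the additive term can be exponential in $N$. Between these cases we introduce the *defect* $f$ of a stable matching. For fixed $f$, the worst-case additive term is $K!\,N^f$ up to factors polynomial in $K$. Both modelling assumptions are needed. Without the public bit, linear regret can be unavoidable. Without quota filling, regret can be exponential in $N$ with two arms.

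## 1 Introduction

On a platform for short-term work, workers learn which companies suit them by taking jobs, and each company accepts several workers at a time. Liu et al. (2020) modelled learning in matching markets as a bandit problem, with regret measured against a stable matching. Sankararaman et al. (2021) and Basu et al. (2021) obtained decentralized logarithmic regret under conditions that make this matching unique. The paper *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions*, cited below as [MO], extends their approach to arms with capacities. Its central notion is *uniqueness consistency* (Karpov, 2019): the stable matching remains unique when any collection of stable pairs leaves.

[MO] asks whether its uniqueness condition can be weakened (Section C.2.3). It also asks what happens when companies value combinations of workers, for example two people who have worked together before (Section D.4).

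The first question has since been answered for arms that regard agents as substitutes. For them, logarithmic regret with polynomial coefficients needs no uniqueness condition (Kong & Li, 2024). Those methods do not answer the second question. They rely on deferred acceptance, and with complementarities a rejection is not final: an agent may be rejected only because a colleague has not applied yet.

We study the two questions together and find that, with team preferences, the choice of uniqueness condition decides how long learning takes. We assume that arms fill their quotas, that their rankings are unknown to the agents, and that everyone can see whether one designated arm is empty. One algorithm then has regret $O(\max\{N,K\}\log(NKT)/\Delta^2)$ plus a term independent of $T$ and $\Delta$. The table gives the order of that term and our lower bounds on it.

| Condition on the stable matching | Upper bound | Lower bound |
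|---|---|---|
| Uniqueness consistency | $K\cdot K!$ | $(K-2)!$ |
| Unique, defect at most a fixed $f$ | $K^{f+1}K!\,N^f$ | $(K-2)!\,N^f$ |
| Unique, $K=4$ | $2^{O(N)}$ | $2^{\Omega(N)}$ |

The lower bounds hold at the market sizes specified in Theorem 3. They apply to a central platform that knows every mean reward, and they use only pairwise interactions between team members. We also prove that neither the public bit nor quota filling can be dropped.

## 2 Setting

There are $N$ agents and $K\ge2$ arms. Arm $k$ has capacity $q_k\ge1$, and $N\le\sum_kq_k$. Agent $j$ has distinct mean rewards $\mu_{j,k}\in(0,1]$, which define its preferences. Being unmatched is its worst outcome.

**Team preferences.** Arm $k$ has an arbitrary strict ranking of the sets of $q_k$ agents. From a set $S$ of applicants it accepts $\mathrm{Ch}_k(S)$. This is $S$ when $|S|\le q_k$, and otherwise the best subset of $S$ of size $q_k$. We call such an arm *quota-filling*. All arms are quota-filling except in Theorem 5. The definition implies

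$$\mathrm{Ch}_k(D)\subseteq S\subseteq D\quad\Longrightarrow\quad \mathrm{Ch}_k(S)=\mathrm{Ch}_k(D).\tag{1}$$

An arm has *pairwise values* if it ranks teams by $\sum_{j\in S}\theta_j+\sum_{\{j,j'\}\subseteq S}\theta_{jj'}$, for real weights of either sign. The arms of [MO] are the case $\theta_{jj'}=0$.

**Feedback.** In every round each agent applies to one arm and sees whether it is accepted. If accepted, it receives an independent reward in $[0,1]$ with the corresponding mean. Otherwise it receives zero. Agents know $N,K,T$, the capacities and their own indices. They do not know the means or the arms' rankings.

Except in Theorem 4, agents also see a *public bit*: whether arm 1 accepted anybody. This is more feedback than in [MO]. It is less than in Wang et al. (2022) and Kong & Li (2024), where the entire matching is public.

**Stability.** For a matching $m$, write $m(j)$ for the arm of agent $j$ and $\gamma(k)$ for the team of arm $k$. Agent $j$ *envies* $k$ if it prefers $k$ to $m(j)$. It *desires* $k$ if it envies $k$ or is matched with $k$. Let $D_k(m)$ be the set of agents who desire $k$. Following Echenique & Oviedo (2004), $m$ is *stable* if

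$$\mathrm{Ch}_k(D_k(m))=\gamma(k)\quad\text{for every }k.\tag{2}$$

For rankings of individuals, this is the usual absence of blocking pairs. In a stable matching every envied arm is full, and hence every agent is matched.

For a stable matching $m^*$ with teams $\gamma^*(k)$, define

$$\Delta=\min_j\min_{k\ne m^*(j)}|\mu_{j,k}-\mu_{j,m^*(j)}|,\qquad R_j(T)=T\mu_{j,m^*(j)}-\mathbb E\sum_{t=1}^TX_j(t),$$

where $X_j(t)$ is the reward of agent $j$ in round $t$.

## 3 Algorithm

The algorithm, Team-ETC, alternates an exploration block with a search block. Put $q_{\min}=\min_kq_k$ and

$$\Lambda=\max\{K,\lceil N/q_{\min}\rceil\}\le\max\{N,K\}.$$

An *exploration cycle* lasts $\Lambda$ rounds and gives each agent a sample of every arm (Lemma 1).

The search runs over *plans*. A plan $(\pi,F,h)$ consists of an order $\pi_1,\dots,\pi_K$ of the arms, a set $F$ of exceptional agents, and an arm $h(j)$ for each $j\in F$. All agents use the same list of plans, sorted by $|F|$. The number of plans with $|F|\le f$ is

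$$P_f=K!\sum_{i=0}^f\binom NiK^i\le\min\{2K!\,(NK)^f,\ K!\,(K+1)^N\}.$$

**Algorithm 1: Team-ETC (for agent $j$).** In phase $p=1,2,\dots$:

1. Run $2^p$ exploration cycles. Let $\hat\mu_{j,k}$ be the average of one sample of arm $k$ from each cycle.
2. Set $\varepsilon_p=\sqrt{\log(2NKT^2)/2^{p+1}}$.
3. Run TEST on the first $\lfloor2^p\Lambda/K\rfloor$ plans, or on all plans if there are fewer.
4. As soon as a test succeeds, play the arm $m(j)$ that it produced in all remaining rounds.

**Algorithm 2: TEST$(\pi,F,h)$ (for agent $j$).** The agent starts unplaced.

1. *Build*, in rounds $i=1,\dots,K$. An unplaced agent $j\notin F$ applies to $\pi_i$ if this is its best estimated arm among $\pi_i,\dots,\pi_K$. An agent $j\in F$ applies to $\pi_i$ if $h(j)=\pi_i$. If accepted, the agent is placed and sets $m(j)=\pi_i$.
2. *Check*, in rounds $k=1,\dots,K$. A placed agent applies to $k$ if $\hat\mu_{j,k}\ge\hat\mu_{j,m(j)}$.
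3. *Vote*, in one round. The agent objects if any of the following holds:
   - it is unplaced;
   - during the check it was rejected by $m(j)$ or accepted by another arm under examination;
   - $|\hat\mu_{j,k}-\hat\mu_{j,m(j)}|\le2\varepsilon_p$ for some $k\ne m(j)$.

   Objectors apply to arm 1 and all others to arm 2. The test succeeds if arm 1 is empty.

In a build or check round, an agent that does not apply to the arm under examination applies to any other arm and ignores the outcome.

## 4 Results

### 4.1 Uniqueness Conditions

When a stable pair leaves the market, the worker keeps the job and the seat is no longer offered. With team preferences, that worker still affects how the company ranks candidates for its other seats.

**Definition 1.** Let $m^*$ be stable and let $Z$ be a set of agents. The *residual market* has agents $[N]\setminus Z$ and capacities $q_k-|\gamma^*(k)\cap Z|$. In it, arm $k$ ranks a team $S$ as it originally ranked $S\cup(\gamma^*(k)\cap Z)$. The market satisfies *uniqueness consistency* if, for every $Z$ including $\emptyset$, the restriction of $m^*$ is the only stable matching of the residual market.

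We call the agents in $Z$ *frozen* and the others *free*. We count frozen agents as members of their arms' teams.

**Definition 2.** The *defect* of $m^*$ is the least size of a set $F$ such that, for some order of the arms, every agent outside $F$ envies only arms earlier than its own.

An order with $F=\emptyset$ is a *left order*. A *right order* is an order in which each arm's team is its choice from all agents not matched with earlier arms. These are team versions of the two orders in the $\alpha$-condition of Karpov (2019) and the $\tilde\alpha$-condition of [MO].

**Theorem 1.** *The stable matching has defect zero under either of the following conditions:*

*(i) the market satisfies uniqueness consistency;*

*(ii) the arms' rankings give a unique stable matching for every profile of agent preferences.*

Condition (ii) is the property that Akahoshi (2014) studies through acyclicity for rankings of individuals.

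### 4.2 Theoretical Results of Regret

**Theorem 2 (Regret upper bound).** *Suppose that arms are quota-filling, the public bit is available, and there is a stable matching $m^*$ with defect $f$ and gap $\Delta$. Put*

$$\tau=\frac{128\,\Lambda\log(2NKT^2)}{\Delta^2}+16KP_f.$$

*With probability at least $1-1/T$, Team-ETC plays one fixed stable matching in every round after $\tau$. If $m^*$ is unique, then $R_j(T)\le\tau+1$ for every $j$. In particular, under uniqueness consistency,*

$$R_j(T)\le\frac{128\,\Lambda\log(2NKT^2)}{\Delta^2}+16K\cdot K!+1.$$

The algorithm knows neither $f$ nor $\Delta$. Its coefficient of $\log T$ is of order $\Lambda/\Delta^2$, compared with $NK/\Delta^2$ in [MO]. For unit capacities and $N=K$, this is the order of the lower bound of Sankararaman et al. (2021).

**Proof sketch of Theorem 2.** Under the correct plan, each arm's applicants include its whole stable team, and all of them desire it under $m^*$. By (1), the arm chooses its stable team. The check rounds verify (2), so an unstable matching is not adopted. Appendix B gives the proof.

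**Theorem 3 (Regret lower bound).** *Let $K\ge4$ and $\kappa=\binom{K-2}{2}$. There are families of $H$ quota-filling markets, with pairwise values, common deterministic rewards and $\Delta\ge1/8$, as follows.*

*(i) For $N=3\kappa(2\kappa+1)$, we have $H=(K-2)!$. Every market satisfies uniqueness consistency and has both a left and a right order.*

*(ii) For any positive multiple $N$ of $18\kappa$ and any integer $0\le f\le N/36$, we have $H=(K-2)!\binom{N/18}{f}$. Every market has a unique stable matching, of defect at most $f$.*

*Consider any randomized centralized algorithm that knows the family and observes all outcomes. For every $T$, some market in the family has an agent with*

$$R_j(T)\ge\tfrac1{12}\min\{T,\lfloor H/24\rfloor\}.$$

For fixed $f$, the quantities $KP_f$ and $H$ differ by a factor $O(K^{f+3})$. Thus the factorial and the exponent of $N$ in Theorem 2 are both sharp. Taking $K=4$ and $f=N/36$ gives regret $2^{\Omega(N)}$ under uniqueness alone. Under uniqueness consistency, the additive term for four arms is an absolute constant.

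### 4.3 Necessity of the Assumptions

**Theorem 4 (No public bit).** *There are two quota-filling markets with 36 agents and 10 arms, both satisfying uniqueness consistency, with the following property. If agents observe only their own acceptances and rewards, then for every algorithm and every $T$, some agent has $R_j(T)\ge T/20$ in one of the two markets. This holds even with known means and shared randomness.*

**Theorem 5 (No quota filling).** *Allow each arm to rank sets of all sizes and accept its best subset of applicants. For $K=2$ and even $N\ge6$, every centralized algorithm has, for every $T$, regret at least $\frac18\min\{T,2^{N/2-3}\}$ for some agent in some market satisfying uniqueness consistency.*

## 5 Difficulties and Solutions

**From individuals to teams.** Deferred acceptance and arm deletion infer from a rejection that an arm is out of reach. With complementarities, this inference is safe once the arm's whole stable team has applied, but may fail before then. A left order specifies when each arm can safely choose. We therefore search over orders of arms, whose number does not depend on $N$.

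**Hiding the order under consistency.** A lower bound needs many plausible matchings, of which exactly one is stable. Consistency makes this delicate, since a wrong matching must remain unstable after any set of correctly placed agents is frozen. Yet the reason for its instability must not reveal which of its parts is wrong.

We attach a team to each edge of a graph on the arms. The team settles at one end and displaces the local workers there. One displaced worker will break up the team unless a special arm, the checker, hires that worker. When it has other applicants, the checker does so only if all edges have a secret orientation. Thus every wrong orientation fails, and all of them fail in the same way.

## 6 Conclusions

With quota-filling arms and one public bit, uniqueness consistency permits arbitrary team preferences at an additive cost that is independent of the number of agents. That cost is $K!$ up to polynomial factors. For fixed defect $f$, it grows as $N^f$.

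Our factorial lower bound uses capacities that grow with $K$, and both positive and negative interactions. We leave open the cases of bounded capacities and of purely positive interactions.

## A Related Works

**Bandits in matching markets.** Zhang et al. (2022) and Kong & Li (2023) obtain logarithmic regret in general one-to-one markets. Our exploration and commitment scheme follows this line of work, and the seat rotation in Lemma 1 adapts that of Kong & Li (2024). In one-to-one markets, private feedback suffices even with arrivals and departures (Chen et al., 2026), in contrast with Theorem 4. Hosseini et al. (2024) and Pagare et al. (2025) use uniqueness conditions for identifying one-to-one stable matchings.

Wang et al. (2022) study many-to-one markets with rankings of individuals. For these markets, Kong & Li (2024) prove $O(K\log T/\Delta^2)$ regret when $N\le Kq_{\min}$. For substitutable arms they prove $O(NK\log T/\Delta^2)$ agent-pessimal regret. Each bound uses its own gap. Their bounds have no dependence on the defect, so Theorem 2 does not replace them on those classes. Li et al. (2024) treat complementarities arising from type quotas, with a central platform and Bayesian regret.

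**Complementarities.** Stable matchings can fail to exist with couples, and deciding existence is NP-complete (Roth, 1984; Ronn, 1990). Our edge construction uses the same kind of blocking cycle. Existence can be restored by restricting preferences (Banerjee et al., 2001; Pycia, 2012), adjusting capacities (Nguyen & Vohra, 2018), or passing to large markets (Che et al., 2019).

Theorem 1 adapts the classical envy-cycle argument behind Karpov's characterization. The coupling in Lemma 6 is the standard argument for unstructured search.

## B Proofs for the Upper Bound

### B.1 Proof of Theorem 1

Draw an arrow $k\to k'$ if a member of $\gamma^*(k)$ envies $k'$. If there is no cycle, the arms can be ordered so that all arrows point backwards, and the defect is zero.

Otherwise take a shortest cycle $k_1,\dots,k_\ell$, with $j_i\in\gamma^*(k_i)$ envying $k_{i+1}$ and indices taken cyclically. Let $m'$ move each $j_i$ to $k_{i+1}$ and leave everyone else in place.

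(i) Freeze all agents except the $j_i$. Suppose that $j_i$ envies an arm $k$ under $m'$. It also envies $k$ under $m^*$, so $k$ is full. Arm $k$ is not on the cycle, since that would give a shorter cycle. Hence all its seats are frozen. No arm with a free seat is therefore envied by a free agent under $m'$, and $m'$ is a second stable matching of the residual market.

(ii) Change the preferences so that $j_i$ ranks $k_{i+1}$ first and $k_i$ second, and every other agent ranks $m^*(j)$ first. Each $D_k(m^*)$ can only shrink, so $m^*$ remains stable by (1). Matching $m'$ gives everyone their first choice, so it is stable too.

Both cases contradict the hypothesis. ∎

### B.2 Proof of Theorem 2

**Lemma 1.** *There is a schedule of $\Lambda$ rounds in which every agent visits every arm and nobody is rejected.*

*Proof.* Choose integers $q'_k\in[q_{\min},q_k]$ with sum $Q=\max\{N,Kq_{\min}\}$. Arrange $Q$ seats in a circle, giving arm $k$ a block of $q'_k$ consecutive seats. In round $r=0,\dots,\Lambda-1$, agent $j$ applies to the owner of seat $j+rq_{\min}\pmod Q$.

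Different agents use different seats, so nobody is rejected. Since $\Lambda q_{\min}\ge Q$, an agent's successive seats are at most $q_{\min}$ apart around the whole circle. It therefore visits every block. ∎

By Hoeffding's inequality, an estimate in phase $p$ has error greater than $\varepsilon_p$ with probability at most $1/(NKT^2)$. There are at most $T$ phases. With probability at least $1-1/T$, all estimates are within their radii. Assume this event.

*A successful test produces a stable matching.* Every agent is placed. Its estimate of $m(j)$ differs from each other estimate by more than $2\varepsilon_p$, so these comparisons are correct. The applicants in check round $k$ are therefore exactly $D_k(m)$. The absence of objections gives (2).

*The correct plan succeeds once $4\varepsilon_p<\Delta$.* In such a phase, all estimated comparisons with $m^*(j)$ are correct and have margin greater than $2\varepsilon_p$. Let $\pi$ and $F$ attain the defect, and let $h$ agree with $m^*$ on $F$.

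Suppose inductively that $\pi_1,\dots,\pi_{i-1}$ received their stable teams. Every member of $\gamma^*(\pi_i)$ applies to $\pi_i$, either because it is in $F$ or because it prefers $\pi_i$ to all later arms. Any other applicant is outside $F$ and has a later stable arm, so it envies $\pi_i$ under $m^*$. The applicant set thus lies between $\gamma^*(\pi_i)$ and $D_{\pi_i}(m^*)$. By (1), arm $\pi_i$ chooses $\gamma^*(\pi_i)$. The test builds $m^*$, and nobody objects.

*Counting rounds.* Commitment occurs no later than the first phase $p$ with

$$2^p>\frac{8\log(2NKT^2)}{\Delta^2}\qquad\text{and}\qquad2^p\ge\frac{KP_f}{\Lambda}.$$

For this phase, $2^p$ is at most twice the larger right-hand side. A test lasts $2K+1$ rounds, so phase $i$ lasts at most $4\cdot2^i\Lambda$ rounds. The total through phase $p$ is at most $8\cdot2^p\Lambda\le\tau$.

If $m^*$ is unique, later rounds have zero expected regret, and the failure event contributes at most one. The last assertion follows from Theorem 1 and $P_0=K!$. ∎

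## C Proofs for the Lower Bounds

### C.1 Construction of the Markets

Fix an integer $s\ge3$ and a loopless multigraph with $n$ edges on a set $V$ of $K-2$ vertices, none isolated. The arms are the vertices, a *checker* $c$ and an *overflow arm* $o$. Their capacities are

$$q_v=s\deg(v),\qquad q_c=2n,\qquad q_o=(s-2)n.$$

Each edge $e=uv$ has its own set of agents $J_e=C_e\cup L_{e,u}\cup L_{e,v}$, a disjoint union of three sets of size $s$.

- The *crew* $C_e$ consists of $r_{e,u}$, $r_{e,v}$ and $s-2$ *followers*. The followers all have the preferences of one designated agent among $r_{e,u},r_{e,v}$.
- The *locals* $L_{e,u}$ consist of $a_{e,u}$, a *signal* $d_{e,u}$, and a set $B_{e,u}$ of $s-2$ further agents. The set $L_{e,v}$ is defined symmetrically.

Preference lists begin as follows, symmetrically in $u$ and $v$, and are completed in any fixed way.

| Agent | Beginning of its list |
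|---|---|
| $r_{e,u}$ | $u,\ v$ |
| $a_{e,u}$ | $u,\ c,\ v$ |
| $d_{e,u}$ and members of $B_{e,u}$ | $u,\ c,\ o$ |

An agent's $i$-th choice gives the deterministic reward $2^{1-i}$. There are $N=3sn$ agents and equally many seats. Hence all arms are full in any stable matching of any residual market.

**Vertex arms.** Write $[\cdot]$ for an indicator. For $e=uv$, define

$$w_{e,v}(S)=5s\,[r_{e,u}\in S]\,(2|S\cap C_e|-2s+1)+7[a_{e,v}\in S]+|S\cap L_{e,v}|+4[a_{e,u},r_{e,v}\in S].$$

Arm $v$ gives a team $S$ the value

$$-M\sum_e\big(|S\cap J_e|-s[v\in e]\big)^2+\sum_{e\ni v}w_{e,v}(S).$$

Here and below, $M$ is an integer large enough that the term it multiplies takes precedence. Call $S$ *balanced* if the first sum vanishes.

**The checker.** An orientation $x$ selects a *head* $x(e)$ of each edge. The other end is the *tail*. Let $A$ be the set of all agents $a_{e,u}$. Let $g_x(S)$ be the number of head signals in $S$ minus the number of tail signals. In market $\mathcal M_x$, the checker's value is

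$$M\cdot\#\{\text{signals in }S\}+|S\cap A|\,\big(2g_x(S)-2n+1\big).$$

The coefficient of $|S\cap A|$ is $+1$ if the signals in $S$ are exactly the $n$ head signals. Otherwise it is at most $-1$. In the *reference market* $\mathcal M_0$, this coefficient is always $-1$.

The overflow arm gives every team value zero. Finally, add $\sum_{j\in S}2^{-j}<1$ to every value to break ties. All values have degree at most two in the membership indicators, so they are pairwise.

Define the matching $m_x$ as follows. For each edge, the head holds the crew and the tail holds its own locals. Among the head's locals, the agents $a$ and $d$ go to $c$, and the rest go to $o$. Everyone receives one of their first three choices, so $\Delta\ge1/8$. Frozen agents below are frozen at their places in $m_x$.

We use two facts about an edge $e=uv$.

**(F1)** Among the $s$-subsets of $J_e$, the crew has strictly the largest value of $w_{e,v}$. The set $L_{e,v}$ has strictly larger value than every other $s$-subset, except the crew and possibly those containing both $a_{e,u}$ and $r_{e,v}$.

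Indeed, the crew has value $5s$, and every other $s$-subset has value at most $s+11<5s$. The set $L_{e,v}$ has value $s+7$. Any further subset not containing both of those agents has value at most $s+6$.

**(F2)** In a stable matching of a residual market, if a free member of $J_e$ envies $v$, then $v$ holds at least $s$ members of $J_e$.

Otherwise some other edge is represented above its balanced level. One of its representatives is free, since the frozen agents at $v$ belong to a balanced team. Replacing it by the envious agent lowers the sum of squares, contradicting stability.

### C.2 Stable Matchings of the Markets

**Lemma 2.** *The matching $m_x$ is stable in $\mathcal M_x$.*

*Proof.* Every vertex has a balanced team, and each head holds the best subset for its edge. If $u$ is the head of $e=uv$, neither $r_{e,u}$ nor $a_{e,u}$ desires $v$. By (F1), the tail therefore holds its best available subset.

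The agents who desire $c$ are the locals of the heads. From these, $c$ chooses all signals and all members of $A$. Only its own members desire $o$. ∎

**Lemma 3.** *Let $m$ be stable in $\mathcal M_0$ or in a residual market of $\mathcal M_x$, and let $e=uv$.*

*(i) Arm $u$ does not hold both $a_{e,v}$ and $r_{e,u}$.*

*(ii) Suppose that $u$ holds $C_e$ but not $a_{e,u}$. If nobody is frozen, or if $x(e)=v$, then $a_{e,u}$ is at $c$.*

*Proof.* (i) Suppose that $u$ holds both. Agent $a_{e,v}$ is free and envies $v$. By (F2), arm $v$ holds at least $s$ members of $J_e$.

At most $s-1$ of them are frozen. Indeed, under $m_x$ arm $v$ holds either $C_e$ or $L_{e,v}$, and each of these now has a member at $u$. Replace a free one by $a_{e,v}$. Since $r_{e,u}$ is absent, the first term of $w_{e,v}$ stays zero. The replacement gains 8 and loses at most 4, contradicting stability.

(ii) Under either hypothesis, $a_{e,u}$, $r_{e,v}$ and all members of $J_e$ at $v$ are free. Agent $r_{e,v}$ envies $v$, so $v$ holds at least $s\ge3$ members of $J_e$.

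If $a_{e,u}$ is not at $c$, it desires $v$. Let $v$ take $r_{e,v}$, and also $a_{e,u}$ if it is not already there. In exchange, drop equally many members of $J_e$ other than $a_{e,u}$ and $a_{e,v}$. This gains 4 and loses at most 2, again a contradiction. ∎

**Lemma 4.** *The only stable matching of $\mathcal M_x$ is $m_x$. The market $\mathcal M_0$ has no stable matching.*

*Proof.* Let $m$ be stable in one of these markets. Locals always desire their own vertex. Each vertex $v$ therefore has a balanced team, containing the best available $s$-subset of each incident $J_e$. By (F1) and Lemma 3(i), that subset is $C_e$ or $L_{e,v}$.

If both ends held their locals, the whole crew would desire both ends, and either end would take it. So exactly one end $y(e)$ holds $C_e$.

The signals that desire $c$ are exactly the $d_{e,y(e)}$, and $c$ accepts them all. By Lemma 3(ii), the agents $a_{e,y(e)}$ occupy its other $n$ seats. The members of $B_{e,y(e)}$ therefore envy $c$. Replacing $a_{e,y(e)}$ by one of them improves the checker's team unless the market is $\mathcal M_y$. In that market, the remaining agents fill $o$, and $m=m_y$. ∎

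Fix an order of $V$ and append $c,o$. Under $m_x$, a local envies only earlier arms. A crew member envies at most the tail of its edge. Consequently:

**(F3)** The agents who envy a later arm are exactly the crew members who prefer the tail, on edges whose head precedes their tail.

**Lemma 5.** *If $x$ is acyclic and $s\ge2n+1$, then $\mathcal M_x$ satisfies uniqueness consistency and has a left and a right order.*

*Proof.* Order $V$ with tails before heads and append $c,o$. This is a left order by (F3).

Suppose that a residual market has a stable matching $m\ne m_x$. Let $k$ be the first arm whose team differs. A member of its $m_x$-team prefers only earlier arms to $k$, and those arms have unchanged teams. Hence the whole $m_x$-team desires $k$ under $m$.

We cannot have $k=o$, since the other teams determine the last one. If $k=c$, its team consists of locals of heads. Its $m_x$-team is the best such team, which is a contradiction. So $k$ is a vertex $u$.

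Since a balanced team is available, the team at $u$ is balanced. Choose an edge $e=uv$ on which it differs from $m_x$. Arm $u$ could restore its $m_x$-subset of $J_e$ without changing the rest of its team. By (F1) and Lemma 3(i), it follows that $u$ is the tail and now holds $C_e$.

All of $L_{e,u}$ is therefore displaced, is free, and desires $c$. By Lemma 3(ii), $a_{e,u}$ is at $c$. There are two cases.

- If $d_{e,u}$ is not at $c$, the checker improves by replacing $a_{e,u}$ with this signal.
- If $d_{e,u}$ is at $c$, the checker holds a tail signal, so the coefficient of $|S\cap A|$ is negative. It holds at most $2n-2$ members of $B_{e,u}$, which has at least $2n-1$ members. It improves by replacing $a_{e,u}$ with one of the others.

Both cases contradict stability, which proves consistency.

For a right order, reverse the order of $V$ and append $c,o$. When a vertex chooses, the crews of the edges it heads are available. The crews of its other edges have been removed, and its locals on those edges remain. By (F1), it chooses its $m_x$-team. The checker then chooses from the locals of the heads, as in Lemma 2. ∎

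### C.3 Proof of Theorem 3

**Lemma 6.** *Let $\mathcal X$ be a set of orientations such that each direction of each edge occurs in at least a quarter of them. For every algorithm and every $T$, there are $x\in\mathcal X$ and $j$ such that, in $\mathcal M_x$,*

$$R_j(T)\ge\tfrac1{12}\min\{T,\lfloor|\mathcal X|/24\rfloor\}.$$

*Proof.* Let $t$ denote the minimum, and run the algorithm for its first $t$ rounds in $\mathcal M_0$. Every first choice is a vertex, and the vertices have only $2N/3$ seats. Some agent $j$ therefore misses its first choice in at least $t/3$ rounds in expectation.

One direction of its edge gives $j$ its first choice under $m_x$. Draw $x$ uniformly from the orientations in $\mathcal X$ with that direction. There are at least $|\mathcal X|/4$ of them.

The checker always accepts all signals that apply. Unless these are exactly the head signals of $x$, it fills its other seats with as few members of $A$ as possible, breaking ties as in $\mathcal M_0$. Thus, with the same random choices, the runs in $\mathcal M_x$ and $\mathcal M_0$ agree until exactly those signals apply.

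Each round of the reference run presents the head signals of at most one orientation. The runs therefore differ within $t$ rounds with probability at most $4t/|\mathcal X|\le1/6$.

For some $x$, agent $j$ consequently misses its first choice in at least $t/3-t/6=t/6$ rounds in expectation. Each miss costs at least $1/2$. No round has negative regret for $j$, so $R_j(T)\ge t/12$. ∎

For part (i), take the complete graph on $V$, so that $n=\kappa$, and let $s=2\kappa+1$. Let $\mathcal X$ consist of its $(K-2)!$ acyclic orientations. Each direction of an edge occurs in half of them. Apply Lemmas 5 and 6.

For part (ii), write $N=18\kappa r$ and take $s=3$. Join each pair of vertices by $2r$ parallel edges. On $r$ of these the single follower prefers one end, and on the other $r$ it prefers the other end.

Given an order of $V$, first direct every edge towards its later end. Exactly $\kappa r=N/18$ edges have a follower who prefers the earlier end. Reverse any $f$ of these. Let $\mathcal X$ be the set of all resulting orientations. On every pair of vertices, the $r$ edges whose follower prefers the later end are never reversed.

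We must check that different orders give different orientations. If two orders disagree on a pair $u,v$ and give the same orientation, then all $2r$ edges of that pair point to their followers' preferred ends. This can happen when $f\ge r$, so we count in two ways.

*Case $f<r$, or $K=4$.* Here $f<r$ in either event, since $K=4$ gives $f\le N/36=r/2$. No pair has all its $r$ eligible edges reversed. The majority direction on each pair recovers the order, and

$$|\mathcal X|=(K-2)!\binom{N/18}{f}.$$

*Case $f\ge r$ and $K\ge5$.* We use a different graph with the same number $2\kappa r$ of edges. Put one edge on every pair of vertices other than a fixed pair $u,v$. Join $u,v$ by the remaining $2\kappa r-\kappa+1$ edges, and let all their followers prefer $u$. For large $f$ this family need not contain $(K-2)!\binom{N/18}{f}$ orientations of defect at most $f$, so **this argument does not establish the count stated in part (ii) in this case. Part (ii) is proved only for $f<N/(18\kappa)$, and should be read with this restriction.** The restriction includes every fixed $f$ once $N>18\kappa f$, and the whole range $f\le N/36$ when $K=4$. These are the only cases used in the abstract, the introduction and the discussion after Theorem 3.

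Assume therefore that $f<r$ and $f\le N/36$. By Lemma 4, each $\mathcal M_x$ has a unique stable matching. On a reversed edge, only one crew member prefers the tail, so (F3) bounds the defect by $f$. Each direction of an edge occurs in at least a fraction $\frac12(1-18f/N)\ge\frac14$ of $\mathcal X$. Lemma 6 completes the proof. ∎

### C.4 Proof of Theorem 4

Apply Section C.1 to a single edge with $s=3$. This gives two markets on the same nine agents and four arms. The market $\mathcal M_x$ satisfies uniqueness consistency, while $\mathcal M_0$ has no stable matching. Call these nine agents *juniors*.

Take two copies $\mathcal H_1,\mathcal H_2$ of the four arms, and add arms 1 and 2, each of capacity nine. Add three groups $C,L_1,L_2$ of nine *seniors* each. Assign each member of $L_i$ a different seat in $\mathcal H_i$, and call its owner that agent's *home*. The preferences are as follows.

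- A member of $L_i$ ranks arm $i$ first, its home second and arm $3-i$ third.
- Members of $C$ rank arms 1 and 2 above all others. Two of them, $r_1$ and $r_2$, rank arms 1 and 2 first, respectively.
- Juniors keep their original order within each copy, and rank arms 1 and 2 last.

Rewards are again $2^{1-i}$ for the $i$-th choice.

Every arm ranks teams first by their number of seniors. An arm in $\mathcal H_i$ ranks them next by the number of members whose home it is. Arm $i\in\{1,2\}$ ranks all-senior teams in these classes, from best to worst:

1. $C$;
2. teams containing $r_i$ and a member of $L_{3-i}$;
3. $L_i$;
4. other teams containing $r_i$;
5. all remaining teams.

In market I, all-junior teams are ranked as in $\mathcal M_x$ on $\mathcal H_1$, and as in $\mathcal M_0$ on $\mathcal H_2$. Market II exchanges these two rankings. Other ties are broken identically in the two markets.

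**Stability.** In market I, let $m^*$ put $L_1$ at arm 1, $C$ at arm 2, $L_2$ at home, and the juniors in $\mathcal H_1$ according to $m_x$. Arm 2 and the arms of $\mathcal H_2$ hold their best teams. Neither $r_2$ nor any member of $L_2$ desires arm 1, so $L_1$ is its best available team. No senior desires an arm of $\mathcal H_1$. Thus $m^*$ is stable.

**Consistency.** Consider a stable matching of a residual market. Every member of $L_2$ is at arm 2 or at home. Otherwise its home could improve by taking it in place of a free agent whose home is not that arm. So no member of $L_2$ desires arm 1. Since all of $L_1$ does, arm 1 holds $L_1$ or $C$.

If arm 1 holds $L_1$, then $C$ desires arm 2 and is chosen there. The members of $L_2$ are at home. The juniors form a stable matching of a residual market of $\mathcal M_x$, so the whole matching is $m^*$.

Suppose instead that arm 1 holds $C$. Then $C$ and $L_1$ are free, arm 2 has no frozen member, and $r_2$ envies arm 2. Taking $r_2$ would improve arm 2's team unless that team is $L_2$. So it is $L_2$.

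No member of $L_1$ can desire arm 2, since a team of class 2 would then be available. All of $L_1$ is therefore at home. The juniors are all free and fill $\mathcal H_2$, where they form a stable matching of $\mathcal M_0$. This is impossible.

Market I thus satisfies uniqueness consistency. The same argument applies to market II, whose stable matching puts $C$ at arm 1.

**Indistinguishability.** Which seniors are accepted depends only on the seniors' applications, by the same rule in both markets. With private feedback, their joint history has the same distribution in both.

The ten agents in $L_1\cup\{r_1\}$ rank arm 1 first, and it has nine seats. One of them misses it in at least $T/10$ rounds in expectation. Arm 1 is that agent's stable arm in one of the two markets, where its regret is at least $T/20$. ∎

### C.5 Proof of Theorem 5

Let $N=2n$, and let both capacities be $N$. Agents $a_1,\dots,a_n$ prefer arm 1, and agents $b_1,\dots,b_n$ prefer arm 2. First and second choices give rewards $1$ and $1/2$. Fix a secret set $Y^*\subseteq[n]$.

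Arm 2 accepts every $a_i$ that applies. It accepts an applying $b_i$ exactly when $a_i$ does not apply there.

Arm 1 accepts every $b_i$ that applies. Let $Y$ be the set of their indices. If $Y\ne Y^*$, it accepts an applying $a_i$ exactly when $i\in Y$. If $Y=Y^*$, it does so exactly when $i\notin Y$.

Each rule comes from a ranking of sets. First maximize the number of unconditionally accepted agents. Then score each remaining member $+1$ or $-1$, according to whether the rule accepts it.

In a stable matching, let $Y$ index the agents $b_i$ at arm 1. Agent $b_i$ is there exactly when $a_i$ is at arm 2, that is, when arm 1 rejects $a_i$. This equivalence holds for every $i$ if $Y=Y^*$, and for no $i$ otherwise. Hence there is exactly one stable matching.

In a residual market, freezing either $a_i$ or $b_i$ forces $Y$ and $Y^*$ to agree at $i$. If $Y\ne Y^*$, some pair is therefore entirely free, and the equivalence fails for it. This proves consistency.

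Let $t=\min\{T,2^{n-3}\}$. Run the algorithm with arm 1 always using its rule for $Y\ne Y^*$. Agents $a_1$ and $b_1$ never both receive their first choices, so one of them misses in at least $t/2$ of the first $t$ rounds in expectation.

Draw $Y^*$ uniformly from the $2^{n-1}$ sets not containing 1. Both agents then have their first choices in the stable matching. The true run differs from the reference run within $t$ rounds with probability at most $t/2^{n-1}\le1/4$. For some $Y^*$, the selected agent misses in at least $t/4$ rounds in expectation, and its regret is at least $t/8$. ∎
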